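# Where Server-Side BFGS Stalls under Gaussian Noise: An Exact Region and the Critical Step Length √2

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSSO runs BFGS on the server of a federated system. The server holds no data, so the two gradients in each secant pair carry independent noise. We ask where such a recursion can come to rest. We study it in dimension $d\ge2$ with a constant step length $\eta$, a locally Lipschitz mean field $G$, and additive Gaussian noise of covariance $\Sigma\succ0$. In place of FedSSO's clipping and resets, we use the usual rule of skipping pairs of nonpositive curvature. We say that a run *stalls* if it converges at a geometric rate.

For $\eta<\sqrt2$ there is an explicit radius $\rho(\eta)$, independent of the dimension and of the losses, with two properties. The run stalls with positive probability in every nonempty open subset of $\{x:|G(x)|_{\Sigma^{-1}}<\rho(\eta)\}$. It almost surely does not stall where $|G(x)|_{\Sigma^{-1}}>\rho(\eta)$. For $\eta>\sqrt2$ the run almost surely does not converge. The proof rests on a conservation law: for fixed independent gradients, the BFGS step preserves the measure $dB/\det B$. Under the same noise, we also show that FedSSO's own clipped and periodically reset update almost surely fails to converge, for every nonincreasing, nonsummable step schedule.

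## 1 Introduction

In federated learning, clients train on private data and a server combines their models (McMahan et al. 2017). The averaged displacement of the clients can be handed to a server optimizer as if it were a gradient (Reddi et al. 2021). FedSSO (Ma et al. 2022) takes BFGS as this optimizer, and so obtains a Hessian approximation at no extra cost in communication.

This design has a statistical price. Stochastic quasi-Newton methods normally evaluate both ends of a secant pair on the same samples. The FedSSO server can only subtract the reports of two different rounds, and it has no line search. Once its steps are short, it updates its matrix mostly with noise. The matrix may then grow until the iterates stop moving, or degenerate until they are thrown away.

In this paper we determine the boundary between these two outcomes for additive Gaussian noise. The answer in every dimension is given by one scalar integral. Our contributions are as follows.

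- We show that, for fixed linearly independent gradients, the BFGS step with skipping preserves the measure $dB/\det B$.
- For this recursion with a constant step $\eta<\sqrt2$, we identify the set of stalling points up to its boundary. Its radius decreases to zero as $\eta\uparrow\sqrt2$, and is asymptotic to $0.749\ldots/\eta$ as $\eta\downarrow0$. For $\eta>\sqrt2$ we prove almost sure nonconvergence.
- We show that, under the same noise, FedSSO's clipping and resets do not restore convergence.

## 2 Related Work

### Server-side federated optimization.

The mean pseudo-gradient need not be a gradient field (Charles and Rush 2021), and its zero need not minimize the global loss (see Mangold et al. 2025). We therefore allow a general mean field.

### Quasi-Newton methods with noise.

Schraudolph, Yu and Günter (2007) use one sample at both ends of a secant pair. Berahas, Nocedal and Takáč (2016) use overlapping batches, and show experimentally that L-BFGS is less stable without the overlap. Xie, Byrd and Nocedal (2020) and Shi et al. (2022) lengthen the differencing interval and prove convergence to a neighborhood under bounded errors. The latter also observe that unmodified BFGS stagnates under noise. Menickelly, Wild and Xie (2023) dispense with common random numbers and enforce eigenvalue bounds. Counterexamples for exact gradients (Dai 2002; Mascarenhas 2014; Diao 2026) use specially constructed objectives.

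### Multiplicative step sizes and random dynamics.

The closest result is due to Plakhov and Cruz (2005). In one dimension, they multiply a step size by one of two constants according to the signs of consecutive observations. They find a threshold between divergence and convergence to a point near a root. Our theorem is an analogue for the BFGS matrix.

We borrow two ideas from random dynamics. One is to bound growth rates through stationary measures on a compactification (Furstenberg and Kifer 1983; compare Benaïm and Schreiber 2019). The other is that a vanishing exponent forces an invariant measure (Furstenberg 1963), in the entropy form of Baxendale (1989). We prove the versions we need.

In summary, the guarantees above concern methods redesigned to tolerate noise. We know of no earlier determination of the critical step or the stalling region of the plain recursion, nor of its invariant measure.

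## 3 Preliminaries

### Problem Statement

The objective is $f=\sum_ip_if_i$ on $\mathbb R^d$. In round $k$, each client takes $\tau$ stochastic gradient steps of length $\alpha$ from $x_k$. The server averages the results into $v_k$ and forms the pseudo-gradient $g_k=(x_k-v_k)/(\alpha\tau)$.

**Assumption 1.1** [Gaussian Noise]. We have $d\ge2$ and
$$g_k=G(x_k)+\xi_k,$$
where $G$ is locally Lipschitz and the $\xi_k$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$.

Suppose the clients' gradients carry independent additive Gaussian noise with fixed nondegenerate covariances. The assumption then holds exactly for smooth losses with $\tau=1$, where $G=\nabla f$. It also holds for quadratic losses with any fixed $\tau$ and $\alpha$, where $G$ is affine. We write $|g|_{\Sigma^{-1}}=(g^T\Sigma^{-1}g)^{1/2}$.

### BFGS Algorithm

Fix $x_0$, $B_0\succ0$ and $\eta>0$. Put $s_k=-\eta B_k^{-1}g_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$, and let
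$$
B_{k+1}=\begin{cases}B_k-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\dfrac{y_ky_k^T}{y_k^Ts_k},& y_k^Ts_k>0\quad(\text{an update}),\\[2mm] B_k,&\text{otherwise}\quad(\text{a skip}).\end{cases}\tag{1}
$$

FedSSO uses a different safeguard. Unless $\lambda<|y_k|^2/y_k^Ts_k<\Lambda$, it replaces the last denominator by $2|y_k|^2/(\lambda+\Lambda)$. It never skips, and it resets $B_k=I$ whenever $R$ divides $k$. We call this the *clipped update* and treat it in Theorem 3.1. All other results concern (1).

## 4 Methodology

### Inspiration

In one dimension, (1) multiplies $B_k$ by $T_k/\eta$ whenever $T_k=1-g_{k+1}/g_k$ is positive. Near a resting point the gradients are almost identically distributed. This suggests the growth rate
$$
\gamma_\eta(a)=\mathbb E\big[\log(T/\eta)\,\mathbf 1_{T>0}\big],\qquad T=1-X'/X,\qquad X,X'\text{ independent }N(a,1).\tag{2}
$$
In higher dimension the factor $T_k/\eta$ has an analogue, but it only governs $\det B_k$. Its law also depends on the eigenvalues and eigenvectors of $B_k$, which evolve at random.

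### Reduction to One Dimension

Here is the plan of the proof. We normalize $H_k=B_k^{-1}$ to trace one and allow singular limits. The recursion preserves the range of a singular $H$, so each stationary regime lives on a subspace of some dimension $r$.

On that subspace, the invariant measure $dB/\det B$ is homogeneous of degree $r(r-1)/2$. For $r\ge2$ the degree is positive, and an entropy inequality forces $B_k$ to grow in every stationary regime. Only the regimes with $r=1$ can prevent stalling, and (2) gives their rates.

## 5 Theoretical Analysis

All proofs are in the appendices.

**Theorem 1.1** [Invariant Measure]. Let $r\ge2$ and $\eta>0$, and let $g,g'\in\mathbb R^r$ be linearly independent. The map $B\mapsto B^+$ defined by (1), with $s=-\eta B^{-1}g$ and $y=g'-g$, is a bijection of the positive definite cone and preserves $dB/\det B$.

**Lemma 1.2** [Stalling Radius]. The function $\gamma_\eta$ is even, and $\gamma_\eta(0)=\frac34\log(\sqrt2/\eta)$. For $\eta>\sqrt2$ it is negative everywhere. For $\eta<\sqrt2$ it has a unique positive zero $\rho(\eta)$, is positive for $|a|<\rho(\eta)$, and is negative for $|a|>\rho(\eta)$. The function $\rho$ is strictly decreasing, with
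$$\lim_{\eta\uparrow\sqrt2}\rho(\eta)=0,\qquad \lim_{\eta\downarrow0}\eta\rho(\eta)=e^{-\gamma_E/2}=0.749\ldots,$$
where $\gamma_E$ is Euler's constant.

**Definition 2.1** [Stalling]. A run *stalls at* $\bar x$ if $\limsup_k\frac1k\log|x_k-\bar x|<0$. For $\eta<\sqrt2$, let
$$\mathcal S=\{x:|G(x)|_{\Sigma^{-1}}<\rho(\eta)\}.$$

**Theorem 2.1** [Stalling Region]. Let Assumption 1.1 hold and let $0<\eta<\sqrt2$. For every $x_0$ and $B_0\succ0$, recursion (1) has the following properties.

- **(a)** For every nonempty open $O\subset\mathcal S$, the run stalls at a point of $O$ with positive probability. If $x_0\in O$, this probability tends to one as $\|B_0^{-1}\|\to0$.
- **(b)** Almost surely, if the run converges to a point of $\mathcal S$, then it stalls there and $\|B_k^{-1}\|$ decays exponentially.
- **(c)** Almost surely, the run does not stall at any point with $|G(x)|_{\Sigma^{-1}}>\rho(\eta)$.
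- **(d)** Each given point of $\mathcal S$, and in particular each given zero of $G$, is the limit with probability zero.

**Theorem 2.2** [Above the Critical Step]. Let Assumption 1.1 hold and let $\eta>\sqrt2$. For every $x_0$ and $B_0\succ0$, the iterates of (1) almost surely do not converge.

Thus, whenever $G$ has a zero, $\sqrt2$ is the exact threshold for convergence with positive probability.

**Remark 1.** Let $G=\nabla f$ with $f$ being $\mu_f$-strongly convex, and let $\eta<\sqrt2$. Then $G$ is a homeomorphism, so the law of the stalling point has support exactly $\{|\nabla f|_{\Sigma^{-1}}\le\rho(\eta)\}$. For quadratic $f$ this is an ellipsoid. Almost surely, a stalled run satisfies
$$f(x_\infty)-f^*\le\rho(\eta)^2\,\|\Sigma\|/(2\mu_f).$$
This bound involves the largest eigenvalue of $\Sigma$ rather than its trace, and it improves as the step grows.

**Theorem 3.1** [Clipped Update]. Let Assumption 1.1 hold, $0<\lambda<\Lambda$ and $R\ge2$. Use the clipped update with deterministic, positive, nonincreasing steps $\eta_k$ such that $\sum_k\eta_k=\infty$. Then $x_k$ almost surely does not converge. Moreover, $\mathbb E|s_{k+1}|=\infty$ at every reset time $k$.

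**Remark 2.** The assumptions of Ma et al. (2022) allow $\tau=1$ with Gaussian noise. For strongly convex $f$, an infinite mean step implies an infinite expected loss at one of its endpoints. So their Lemma 2.3 (uniform bounds on the matrix) and their Theorem 2.1 (an $O(1/k)$ expected error) do not hold as stated. The proof of that lemma uses $|y|^2|s|^2=(y^Ts)^2$, which requires $y$ and $s$ to be parallel.

## 6 Conclusion

For BFGS with skipping, a constant step and independent additive Gaussian noise, a scalar test decides where the run can stall in every dimension $d\ge2$. The critical step is $\sqrt2$.

Several questions remain open. For $\eta<\sqrt2$, we prove that stalling has positive probability when $\mathcal S$ is nonempty, not that it is almost sure. We also do not exclude slower than geometric convergence outside $\mathcal S$. The cases $\eta=\sqrt2$ and $|G|_{\Sigma^{-1}}=\rho(\eta)$ are not treated. Finally, our bounds on rates and probabilities depend on the dimension, although the threshold and the radius do not.

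# Appendices

## A Preliminary

### Notations

Recursion (1) is unchanged by the substitution $x\to\Sigma^{1/2}x$, $g\to\Sigma^{-1/2}g$, $B\to\Sigma^{-1/2}B\Sigma^{-1/2}$. We therefore take $\Sigma=I$ in Appendices A–C.

Consider one step from $(H,g)$, where $H=B^{-1}$, with next gradient $g'$. Put
$$y=g'-g,\qquad q=g^THg,\qquad u=\frac{Hg}{|Hg|},\qquad \theta=-u^Ty .$$
Since $y^Ts=\eta|Hg|\theta$, the step is an update exactly when $\theta>0$. In that case (1) and its standard inverse form read
$$B^+=B-\frac{gg^T}{q}+\frac{yy^T}{\eta|Hg|\theta},\tag{3}$$
$$H^+=\Big(I+\frac{uy^T}\theta\Big)H\Big(I+\frac{yu^T}\theta\Big)+\frac{\eta|Hg|}{\theta}uu^T.\tag{4}$$
The step is homogeneous of degree one in $H$, and is unchanged when $g$ and $g'$ are multiplied by the same positive number. If $g'=(1-t)g$ with $t>0$, it becomes
$$B^+=M_{g,t}(B):=B+\Big(\frac t\eta-1\Big)\frac{gg^T}{q},\qquad H^+=H+\Big(\frac\eta t-1\Big)\frac{Hgg^TH}{q}.\tag{5}$$

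Formula (4) makes sense for every $H\succeq0$ with $Hg\neq0$. It then depends only on the projections of $g,g'$ onto the range $E$ of $H$, and is the BFGS step within $E$. In particular, it preserves $E$.

We write $P=H/\operatorname{tr}H$ and $\phi=\log(\operatorname{tr}H^+/\operatorname{tr}H)$. The space of *states* is
$$\mathcal R=\{(P,g):P\succeq0,\ \operatorname{tr}P=1,\ Pg\ne0\}.$$
The step is continuous wherever $\theta\ne0$, and for almost every $g'$ it produces a state. With $\langle g\rangle=1+|g|$, define
$$U=\langle g\rangle^2\operatorname{tr}H,\qquad V=\langle g\rangle^3/q,\qquad W=V\operatorname{tr}H\ge\langle g\rangle.$$
The sets $\{W\le K\}$ are compact in $\mathcal R$, and
$$\eta/V\le|s|\le\eta U.\tag{6}$$

### Localization

Let $m\in\mathbb R^d$ and $0<\delta\le1$. An *$(m,\delta)$-process* starts from any $H_0\succ0$ and $g_0\neq0$, and follows the matrix recursion with $g_{k+1}=m_k+\xi_{k+1}$. Here $m_k$ is measurable with respect to the past $\mathcal F_k$, $|m_k-m|\le\delta$, and $\xi_{k+1}\sim N(0,I)$ is independent of $\mathcal F_k$. Constants may depend on $d,\eta,m$, but not on the process or its starting point. Our bounds therefore also apply conditionally from any later time.

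In the actual run, $m_k=G(x_{k+1})$. From a given time onward, replace $m_k$ by $m$ whenever $|m_k-m|>\delta$. This gives an $(m,\delta)$-process, which agrees with the run until a replacement is made.

Suppose that every $m$ in a set $\mathcal M$ has a $\delta(m)$ for which all $(m,\delta(m))$-processes almost surely have some asymptotic property. Countably many of the open balls of radii $\delta(m)$ cover $\mathcal M$. So the actual run has that property almost surely on the event that $x_k$ converges and $G(x_\infty)\in\mathcal M$. We call this argument *localization*.

### Inequality Properties

**Lemma A.1** [One Step]. For any $(m,1)$-process there are adapted variables $Y_k\ge\langle g_k\rangle^2$, $k\ge1$, with $\mathbb E[Y_{k+1}^{1/10}\mid\mathcal F_k]\le C$ and
$$U_{k+1}\le U_kY_{k+1},\qquad V_{k+1}\le V_kY_{k+1},\qquad\|B_{k+1}-B_k\|\le V_kY_{k+1}.\tag{7}$$
Let $D_k$ be the event that one of the first $k$ steps is a skip. For some $c,p>0$,
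$$\mathbb P(D_k^c)\le Ce^{-ck},\qquad \mathbb E[W_k^p;D_k]\le C.\tag{8}$$

*Proof.* Let $e$ be a top unit eigenvector of $H$, and set
$$Y=C\langle g'\rangle^5(1+\theta^{-2})\big(1+(u^Tg')^{-2}\big)\big(1+(e^Tg')^{-2}\big).$$
Each of $\theta$, $u^Tg'$ and $e^Tg'$ is conditionally Gaussian with variance one. Hölder's inequality with four factors gives the moment bound.

At an update we have $\theta\le|y|\le\langle g\rangle\langle g'\rangle$ and $q/|g|\le|Hg|\le|g|\operatorname{tr}H$. Hence (4) gives
$$\operatorname{tr}H^+\le \frac{C\langle g\rangle^2\langle g'\rangle^2}{\theta^{2}}\operatorname{tr}H,\qquad q^+\ge\frac{\eta q\,(u^Tg')^2}{|g|\theta}.$$
Together with (3), these yield (7) and $W^+\le WY$. At a skip, $q^+\ge(e^Tg')^2\operatorname{tr}H/d$. This yields (7) and $W^+\le Y$.

With conditional probability at least $1/2$, the next gradient has norm at most a fixed constant. The step after it is then a skip with probability bounded below. So any $j$ consecutive steps are all updates with conditional probability at most $Ce^{-cj}$. If the last skip up to time $k$ ends at time $i$, then $W_k\le Y_i\cdots Y_k$. The Cauchy–Schwarz and Jensen inequalities give
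$$\mathbb E[W_k^p;D_k]\le C\sum_{i\le k}e^{Cp(k-i+1)}e^{-c(k-i)/2},$$
which is bounded when $p$ is small. ∎

### Steering

Call a finite sequence of gradients *admissible* from a state if every step has $\theta\ne0$ and produces a state. This is an open condition on the sequence and the starting state.

**Lemma A.2** [Steering]. Let $B\succ0$ and $g\ne0$, in dimension $r\ge2$.

1. Every $B'\succ0$ can be reached by an admissible sequence. The sequence can be continued by skips to a nonzero multiple of any given $w\neq0$.
2. At some admissible sequence, the map from the sequence to the final matrix and gradient is a submersion.

*Proof.* The step from $g$ to $zw$, with $z\in\mathbb R$, is a skip if $z\,w^THg>q$. So we can reach a multiple of $w$ by one skip, or by two if $w^THg=0$. Following $zw$ by $(1-t)zw$ then applies $M_{w,t}$. Thus every composition of maps $M_{w,t}$ with $t>0$ and $t\neq1$ is realized by an admissible sequence.

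Choose a basis with $B=\sum w_iw_i^T$ and $B'=\sum b_iw_iw_i^T$. On matrices of this form, $M_{w_i,t}$ multiplies the $i$-th coefficient by $t/\eta$. A factor that would need $t=1$ can be split into two factors. This proves the first claim.

For the second, choose $w_1,\dots,w_n$ so that the $w_iw_i^T$ form a basis of the symmetric matrices. Since $M_{w,\eta}$ is the identity, the map
$$(t_1,\dots,t_n)\mapsto M_{w_n,t_n}\circ\cdots\circ M_{w_1,t_1}(B)$$
has an invertible derivative at $(\eta,\dots,\eta)$, and hence at a nearby point with all $t_i\ne1$. Realize that composition and append one skip. Each $t_i$ can be varied by changing one gradient, which is followed by a skip. The last gradient can be varied freely without changing the matrix. ∎

## B Invariant Measure Analysis

**Difficulty Analysis.** We have no formula for the stationary laws of $P_k$. Theorem 1.1 lets us find the sign of their growth rates without one.

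**Proof of Theorem 1.1.** For invertible $A$, the substitution $(B,g,y)\to(ABA^T,Ag,Ay)$ commutes with the step and multiplies $dB/\det B$ by a constant. So we may take $g$ and $y$ to be the first two coordinate vectors.

Replace the leading $2\times2$ block of $B$ by its Schur complement
$$S=\begin{pmatrix}a&z\\z&b\end{pmatrix},\qquad\Delta=ab-z^2,$$
and keep the other entries as coordinates. This change has Jacobian one. The leading block of $H$ is $S^{-1}$, and $\det B$ is $\Delta$ times a function of the other entries. Thus $q=b/\Delta$ and $-y^THg=z/\Delta$.

If $z\le0$, the step is the identity. If $z>0$, then by (3) only $a$ and $b$ change:
$$a^+=\frac{z^2}{b},\qquad b^+=b+\frac{ab-z^2}{\eta z}.$$
This is a bijection of $\{a,b>0,\ ab>z^2\}$, whose inverse is determined by $b=z^2/a^+$ and $\Delta=\eta z(b^+-b)$. Its Jacobian has absolute value $z/(\eta b)$, which equals $\Delta^+/\Delta$. ∎

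**Proof of Lemma 1.2.** Write $(X,X')=z\,(\cos(\frac\pi4-\psi),\sin(\frac\pi4-\psi))$ with $z\in\mathbb R$ and $\psi\in[0,\pi)$. Integrating out $z$ shows that $\psi$ has density
$$\frac{e^{-a^2}}\pi\sum_{n\ge0}c_na^{2n}\cos^{2n}\psi,\qquad c_n=\frac{4^nn!}{(2n)!}.$$
Also $T=\sqrt2\sin\psi/\sin(\frac{3\pi}4-\psi)$. This is positive exactly on $(0,\frac{3\pi}4)$ and increases there, with $T(\frac\pi4)=1$ and $T(\frac\pi2)=2$. Therefore
$$\gamma_\eta(a)=\frac{e^{-a^2}}\pi\sum_nc_nI_na^{2n},\qquad I_n=\int_0^{3\pi/4}\log\frac{T(\psi)}\eta\,\cos^{2n}\psi\,d\psi .$$
The reflection $\psi\to\frac{3\pi}4-\psi$ gives $I_0=\frac{3\pi}4\log(\sqrt2/\eta)$.

Let $\eta\le\sqrt2$. Folding at $\pi/2$ gives $I_n=\int_0^{\pi/2}F(\psi)\cos^{2n}\psi\,d\psi$. Here $F=\log(T/\eta)$ on $(0,\frac\pi4)$, and $F=\log\big(T(\psi)T(\pi-\psi)/\eta^2\big)>0$ on $(\frac\pi4,\frac\pi2)$. So $F$ is negative before some $\psi_0\in(0,\frac\pi4]$ and positive after it. Consequently $I_n/\cos^{2n}\psi_0$ decreases strictly to $-\infty$.

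If $\eta<\sqrt2$, let $n_0\ge1$ be the first index with $I_{n_0}\le0$. The series divided by $a^{2n_0}$ decreases strictly from $+\infty$ to $-\infty$ on $a>0$. This gives $\rho(\eta)$ and the stated signs. If $\eta=\sqrt2$, then $I_0=0$ and $\gamma_\eta(a)<0$ for $a\ne0$. Since $\gamma_\eta(a)$ is continuous and strictly decreasing in $\eta$, we obtain the claim for $\eta>\sqrt2$, the monotonicity of $\rho$, and the first limit.

Finally, take $a=b/\eta$ with $b>0$ fixed. Then $T/\eta=(Z-Z')/(b+\eta Z)$ for independent standard normal $Z,Z'$. The logarithm of its absolute value stays bounded in $L^2$ as $\eta\to0$. Hence
$$\gamma_\eta(b/\eta)\to\tfrac12\big(\mathbb E\log|Z-Z'|-\log b\big)=\tfrac12\big(-\gamma_E/2-\log b\big),$$
which gives the second limit. ∎

Let $\pi_m=N(m,I)$, and let $Q$ be the Markov kernel on $\mathcal R$ that draws $g'\sim\pi_m$. For a $Q$-stationary probability $\mu$, set
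$$\chi(\mu)=\int\phi\,d(\mu\otimes\pi_m)\in[-\infty,\infty).$$
The positive part of $\phi$ is integrable by the trace bound in the proof of Lemma A.1, which also holds for singular $H$.

**Lemma B.1** [Stationary Growth Rates]. If $\eta<\sqrt2$ and $|m|<\rho(\eta)$, then $\chi(\mu)<0$ for every stationary $\mu$.

*Proof.* The range $E$ of $P$ is preserved, so almost every conditional law of $\mu$ given $E$ is stationary. It suffices to treat a fixed $E$. If $E$ is spanned by a unit vector $v$, then $\chi(\mu)=-\gamma_\eta(v^Tm)<0$.

Now let $r=\dim E\ge2$. After projecting onto $E$, we may assume that $P\succ0$ on $\mathbb R^r$. Suppose that $\chi(\mu)\ge0$.

*Step 1: a change of variables.* Put $\beta=r(r-1)/2>0$. In the coordinates $H=\ell P$, the measure $dB/\det B=(\det H)^{-r}dH$ equals $\ell^{-\beta-1}d\ell\,\sigma(dP)$. Here $\sigma$ has a positive smooth density on the positive definite matrices of trace one. Write $\Psi=\Psi_{g,g'}$ for the map $P\mapsto P^+$. Applying Theorem 1.1 to $F(P)\mathbf 1_{\ell>1}$ gives, for almost every $(g,g')$ and all $F\ge0$,
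$$\int F(\Psi P)\,e^{\beta\phi}\,d\sigma=\int F\,d\sigma.\tag{9}$$

*Step 2: $\mu$ has a density.* Let $\mu=\mu_a+\mu_s$ be the Lebesgue decomposition with respect to $\sigma\otimes\pi_m$. By (9), $\mu_aQ$ is absolutely continuous. It is at most $\mu$, and hence at most $\mu_a$. The masses agree, so $\mu_aQ=\mu_a$ and $\mu_s$ is stationary. By Lemma A.2(2), from every state some iterate of $Q$ has a nonzero absolutely continuous part. So the chain cannot stay almost surely in a null set, and $\mu_s=0$. Let $h(P,g)$ be the density of $\mu$.

*Step 3: entropy.* Under $\mu\otimes\pi_m$, let
$$Z=e^{\beta\phi}\,\frac{h(\Psi P,g')}{h(P,g)}.$$
By (9), $\mathbb EZ\le1$. The variables $L'=\log h(\Psi P,g')$ and $L=\log h(P,g)$ are finite and have the same law. Truncating both to $[-K,K]$ and letting $K\to\infty$ shows that $\mathbb E(L'-L)^+=\mathbb E(L'-L)^-$. These are finite, because $L'-L\le Z-\beta\phi$ and $\phi$ is integrable.

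Hence $\mathbb E\log Z=\beta\chi(\mu)\ge0$. Since $\log Z\le Z-1$, with equality only at $1$, we get $Z=1$ almost surely. It follows that
$$e^{\beta\phi}h(\Psi P,g')=h(P,g)\qquad\sigma\otimes\pi_m\otimes\pi_m\text{-a.e.}\tag{10}$$
This includes the set where $h(P,g)=0$, because both sides have integral one.

*Step 4: equality is impossible.* On skips, (10) says that $h(P,g')=h(P,g)$ for almost every $g'$ in the half-space $g'^TPg>g^TPg$. Two such half-spaces with nonparallel normals overlap in an open set. So $h$ does not depend on $g$. By (9) and (10), the probability $h\sigma$ is then invariant under $\Psi_{g,g'}$ for almost every $(g,g')$. In particular,
$$\int\det(\Psi_{g,g'}P)\,h\,d\sigma=\int\det P\;h\,d\sigma>0.$$
By dominated convergence, this also holds for $g\neq0$ and $g'=(1-t)g$ with $t>0$. As $t\to\infty$, (5) shows that $H^+$ tends to a singular matrix, which is nonzero since $r\ge2$. The left side then tends to zero, a contradiction. ∎

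## C Stalling Analysis

**Difficulty Analysis.** The mean $G(x_k)$ depends on the past, and $H_k$ may be arbitrarily ill conditioned. We therefore need estimates that are uniform over $(m,\delta)$-processes. Lemma C.1 treats the inside of $\mathcal S$, and Lemma C.2 treats unstable directions.

### Inside the Region

**Lemma C.1** [Contraction]. Let $\eta<\sqrt2$ and $|m|<\rho(\eta)$. There are $\delta,c,C>0$ and $p\in(0,1)$ such that every $(m,\delta)$-process satisfies $\mathbb EU_k^p\le Ce^{-ck}U_0^p$.

*Proof.* Write $\phi_k=\log(\operatorname{tr}H_{k+1}/\operatorname{tr}H_k)$. By (7), $\phi_k\le\log(Y_kY_{k+1})$ for $k\ge1$. We claim that there are arbitrarily large $J$ for which every $(m,1/J)$-process satisfies
$$\sum_{k=1}^J\mathbb E\max(\phi_k,-J)\le-\sqrt J.\tag{11}$$

Otherwise, choose a violating process for each large $J$, and average the laws of $(P_k,g_k,g_{k+1})$ over $1\le k\le J$. By (8), these averages are tight on $\mathcal R\times\mathbb R^d$. The conditional means tend to $m$, so a subsequence converges to a measure of the form $\mu\otimes\pi_m$. The step is continuous almost everywhere for this measure, and shifting $k$ by one changes the averages by $O(1/J)$. Hence $\mu$ is stationary.

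For fixed $K$, the function $\max(\phi,-K)$ is almost everywhere continuous and uniformly integrable along the subsequence. Its integral in the limit is therefore nonnegative. Letting $K\to\infty$ gives $\chi(\mu)\ge0$, contrary to Lemma B.1. This proves the claim.

By (7),
$$\log\frac{U_{J+1}}{U_0}\le\Xi:=\log Y_1+\sum_{k=1}^J\max(\phi_k,-J)+\log Y_{J+1}.$$
Fix $J$ satisfying (11) and so large that $\mathbb E\,\Xi\le-1$. We have $-J^2\le\Xi\le2\sum_{k=1}^{J+1}\log Y_k$. So $\mathbb Ee^{p\Xi}\le1-p+O(p^2)$, uniformly over the processes. Fix a small $p$, iterate over blocks of $J+1$ steps, and use (7) within the last block. ∎

**Proof of Theorem 2.1(b).** By Lemma C.1 and the Borel–Cantelli lemma, $U_k$ decays exponentially almost surely for these processes. Apply localization and (6). ∎

**Proof of Theorem 2.1(a).** Fix $\bar x\in O$, put $m=G(\bar x)$, and take $\delta$ from Lemma C.1. Choose $\varrho>0$ so that the closed ball of radius $2\varrho$ about $\bar x$ lies in $O$ and $|G-m|\le\delta$ on it.

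Suppose that $|x_k-\bar x|\le\varrho$. For the process localized from time $k$, Lemma C.1 gives
$$\mathbb P\Big(\eta\sum_{j\ge k}U_j>\varrho\ \Big|\ \mathcal F_k\Big)\le C(U_k/\varrho)^p.\tag{12}$$
Outside this event, (6) keeps the iterates in the ball. No replacement is then made, and the run stalls in $O$. Taking $k=0$ and $\bar x=x_0$ proves the second assertion.

For the first assertion, choose $\bar x\neq x_0$. Let $\hat g_1=B_0(x_0-\bar x)/\eta$ and $\hat B=M_{\hat g_1,1}(B_0)$. By Lemma A.2, some admissible sequence $\hat g_2,\dots,\hat g_J$ leads from $(\hat B,\hat g_1)$ to a matrix with $\operatorname{tr}H$ as small as we wish.

Consider the gradients $g_0=\hat g_1$ and $g_i=\zeta\hat g_i$ for $1\le i\le J$. Then $x_1=\bar x$. As $\zeta\downarrow0$, we have $B_1\to\hat B$. By scale invariance, $x_J\to\bar x$ and $U_J$ tends to the chosen small trace. So on a nonempty open set of sequences $(g_0,\dots,g_J)$, the bound (12) applies at time $J$ and is less than $1/2$. That set has positive probability. ∎

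**Proof of Theorem 2.1(d).** Fix $\bar x\in\mathcal S$ and put $m=G(\bar x)$. Regard the iterates as functions of the sequence $(g_j)$. Let $\mathbb Q$ be the law under which the $g_j$ are independent $N(m,I)$.

Let $S_k$ be the event that the steps into and out of time $k$ are both skips. Fix all $g_j$ with $j\ne k$. Among the values of $g_k$ for which $S_k$ holds, all the matrices are the same, and only the displacement $s_k=-\eta H_{k-1}g_k$ varies. At most one such value gives the limit $\bar x$. Two consecutive skips occur within any three steps with conditional probability bounded below, so some $S_k$ occurs almost surely. By Fubini's theorem, $\mathbb Q(x_k\to\bar x)=0$.

Let $\mathbb P_K$ be the law of the run in which the mean $G(x_k)$ is replaced by $m$ from the first $k$ with $\sum_{j\le k}|G(x_j)-m|^2>K$. Its finite-time likelihood ratios with respect to $\mathbb Q$ have second moments at most $e^K$. Hence $\mathbb P_K\ll\mathbb Q$. So the event that the actual run converges to $\bar x$ with the whole sum at most $K$ has probability zero. By (b) and local Lipschitz continuity, the sum is almost surely finite when $x_k\to\bar x$. Let $K\to\infty$. ∎

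### Unstable Directions

Say that a process *blows up* if $V_k\to0$. By (6), this implies $|s_k|\to\infty$. Let $\lambda_2(H)$ denote the second largest eigenvalue of $H$.

**Lemma C.2** [Blow-Up]. Let $v$ be a unit vector with $\gamma:=\gamma_\eta(v^Tm)<0$. There is $\varepsilon\in(0,1)$ with the following property. If $V_0\lambda_2(H_0)<\varepsilon$ and $H_0$ has a top unit eigenvector $e$ with $|e-v|<\varepsilon$, then every $(m,\varepsilon)$-process from this start blows up with probability at least $1/2$.

*Proof.* We first find $J\ge2$, $p\in(0,1)$, $\omega>0$ and $\kappa<1$ such that every $(m,\omega)$-process satisfies
$$\mathbb E\big[(V_J/V_0)^p;A\big]\le\kappa,\qquad A=\{\|P_1-vv^T\|\le\omega\}.\tag{13}$$

Put $\tilde g_k=m+\xi_k$, $X_k=v^T\tilde g_k$ and $T_k=1-X_{k+1}/X_k$. The ratio $V_J/V_1$ is a function of $(P_1,g_1,\dots,g_J)$. Almost surely, this function is continuous at $(vv^T,\tilde g_1,\dots,\tilde g_J)$, where its value is
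$$\Gamma=\frac{\langle\tilde g_J\rangle^3X_1^2}{\langle\tilde g_1\rangle^3X_J^2}\prod_{1\le k<J,\ T_k>0}\frac{T_k}\eta .$$
The variable $|\log\Gamma|$ has an exponential moment, and $\mathbb E\log\Gamma=(J-1)\gamma$. For small $p$, the bound $V_J/V_1\le Y_2\cdots Y_J$ gives uniform integrability. Taking the supremum over $(m,\omega)$-processes, we obtain
$$\limsup_{\omega\to0}\ \sup\,\mathbb E\big[(V_J/V_1)^{2p};A\big]\le\mathbb E\,\Gamma^{2p}=1+2p(J-1)\gamma+O(p^2).$$
Also $\mathbb E(V_1/V_0)^{2p}\le e^{Cp}$, with $C$ independent of $J$. Choose $J$ with $2(J-1)\gamma<-C$, then $p$, and then $\omega$. The Cauchy–Schwarz inequality gives (13).

Now scale so that $\lambda_2(H_0)=1$. Then $B_0\succeq I-ee^T$ and $e^TB_0e\le V_0<\varepsilon$. For $\delta\ge\varepsilon$, let $k^*$ be the first $k$ with $\|B_k-B_0\|>\delta$. For $k<k^*$,
$$B_k\succeq I-ee^T-\delta I,\qquad e^TB_ke\le2\delta.$$
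So $B_k$ has one eigenvalue at most $2\delta$, with an eigenvector within $O(\sqrt\delta)$ of $v$, and its other eigenvalues are at least $1-\delta$. Fix $\delta\le\omega$ so small that this forces $\|P_k-vv^T\|\le\omega$.

Iterating (13) and using (7),
$$\mathbb E\sum_{k<k^*}(V_kY_{k+1})^p\le CV_0^p\le C\varepsilon^p.$$
If $k^*<\infty$, the sum exceeds $\delta^p$ by (7). For small $\varepsilon$, this has probability at most $1/2$. If $k^*=\infty$, then $\sum_kV_k^p<\infty$ almost surely. ∎

We will use the following consequence. Let $\mathcal C\subset\mathcal R$ be an open set from whose positive definite states every $(m,\varepsilon)$-process blows up with probability at least $1/2$.

> **(∗)** Let $\mathcal K\subset\mathcal R$ be compact, and suppose that an admissible sequence leads into $\mathcal C$ from each of its states. Then, almost surely, an $(m,\varepsilon)$-process that visits $\mathcal K$ infinitely often blows up.

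To see this, use openness and compactness to find finitely many balls of gradient sequences such that, from each state of $\mathcal K$, one of the balls leads into $\mathcal C$. The conditional Gaussian densities are bounded below on these balls. So the conditional probability of blow-up is bounded below at every visit, and Lévy's zero–one law gives (∗).

**Proof of Theorem 2.2.** Fix any $m$. By Lemma 1.2, Lemma C.2 applies to every unit vector $v$. By compactness of the sphere, we may take $\mathcal C=\{V\lambda_2(H)<\varepsilon\}$ for a single $\varepsilon$.

From any state, take $g'=(1-t)g$ with $t$ small. By (5), $\lambda_2(H^+)\le\|H\|$ and $q^+=(1-t)^2\eta q/t$. So this step enters $\mathcal C$. By (8) and Fatou's lemma, $\liminf_kW_k<\infty$ almost surely. Applying (∗) to the sets $\{W\le K\}$ shows that every $(m,\varepsilon)$-process blows up almost surely.

By localization, $|s_k|\to\infty$ almost surely on the event that $x_k$ converges. That event therefore has probability zero. ∎

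**Proof of Theorem 2.1(c).** Fix $m$ with $|m|>\rho(\eta)$, and put $v=m/|m|$. Let $\mathcal C$ be the open set of states satisfying the two conditions of Lemma C.2, and consider an $(m,\varepsilon)$-process.

From any positive definite state, Lemma A.2 lets us reach $B=I$ with a gradient parallel to $v$. Applying $M_{v,t}$ with small $t$ then enters $\mathcal C$. Put $\Omega=W\operatorname{tr}H\operatorname{tr}B$. The sets $\{\Omega\le K\}$ are compact and consist of positive definite states. By (∗), almost surely either the process blows up or $\Omega_k\to\infty$.

By (7),
$$\frac{\operatorname{tr}B_{k+1}}{\operatorname{tr}B_k}\le1+\frac{d\,W_k^2Y_{k+1}}{\Omega_k}.$$
Almost surely $D_k$ holds for all large $k$. So on $\{\Omega_k\to\infty\}$, for every $\zeta>0$,
$$\liminf_n\frac{\log\operatorname{tr}B_n}n\le L_\zeta:=\liminf_n\frac1n\sum_{k<n}\log\big(1+\zeta W_k^2Y_{k+1}\big)\mathbf 1_{D_k}.$$
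Use $\log(1+z)\le z^p/p$ with $p$ small. Lemma A.1 and Fatou's lemma give $\mathbb EL_\zeta\le C\zeta^p$. Letting $\zeta\to0$, we find that almost surely either the process blows up or $\liminf_n\frac1n\log\operatorname{tr}B_n\le0$.

By localization, this alternative holds for the actual run on the event that it converges to a point with $|G|>\rho(\eta)$. Suppose that it stalls there. Then $|s_k|$ decays exponentially, which excludes blow-up. Also $\operatorname{tr}B_k\ge\eta|g_k|/|s_k|$, and $|g_k|\ge k^{-2}$ for all large $k$ by the Borel–Cantelli lemma. So $\operatorname{tr}B_k$ grows exponentially, which excludes the other case. ∎

## D Analysis of the Clipped Update

**Proof of Theorem 3.1.** We return to the original coordinates. Almost surely $y_k^Ts_k\neq0$ for all $k$, so the matrices remain positive definite.

Let $k$ be a reset time. Then $B_k=I$, and $s_k$ is parallel to $u=g_k/|g_k|$. Whether or not the pair is clipped,
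$$B_{k+1}=I-uu^T+b\,\frac{y_ky_k^T}{|y_k|^2}\qquad\text{for some }b\in(\lambda,\Lambda).$$
Multiplying $B_{k+1}s_{k+1}=-\eta_{k+1}g_{k+1}$ by $u^T$ gives
$$|s_{k+1}|\ge\frac{\eta_{k+1}\,|y_k|\,|u^Tg_{k+1}|}{\Lambda\,|u^Ty_k|}.\tag{14}$$
Given $\mathcal F_k$, the vector $y_k$ has a positive continuous density, and $u^Tg_{k+1}=|g_k|+u^Ty_k$. So the right side of (14) has infinite conditional mean.

Let $E_k$ be the event
$$1\le|g_k|\le2,\qquad|y_k|\ge1,\qquad|u^Ty_k|\le\min(\eta_{k+1},\tfrac12).$$
On $E_k$, (14) gives $|s_{k+1}|\ge1/(2\Lambda)$. Since $d\ge2$, we have
$$\mathbb P(E_k\mid\mathcal F_{k-1})\ge c_K\min(\eta_{k+1},\tfrac12)\qquad\text{whenever }|x_k|\le K,$$
for some $c_K>0$. The steps are nonincreasing and nonsummable, so these bounds have an infinite sum over the reset times. Since $R\ge2$, we have $E_k\in\mathcal F_{k+R-1}$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_k$ occur almost surely on the event that $(x_k)$ is bounded. Hence $x_k$ almost surely does not converge. ∎
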